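# On the limits of pre-stabilization tests for state-dependent jump linear systems: Sharp approximation factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study jump linear systems with Gaussian noise whose transition matrix is $\lambda$ when the state lies in a polyhedron and $\mu$ otherwise. Chitraganti et al. pre-stabilize such systems by sufficient linear matrix inequalities. We determine how far the resulting bound on the mean square growth rate can be improved, for every pair of rational matrices $\lambda\ne\mu$ with a common irreducible zero pattern. The inequalities estimate the best rate over all causal controllers within a factor $\kappa_1$, the largest geometric mean of $\max(\lambda_{ij}/\mu_{ij},\mu_{ij}/\lambda_{ij})$ along a cycle of modes. No algorithm guarantees a smaller factor, whatever its running time. For linear feedback and polyhedra whose interior excludes the origin, the same holds with $\max(\lambda_{ij}/\mu_{ij},\sqrt{\mu_{ij}/\lambda_{ij}})$ in the cycle mean. We evaluate both factors for a macroeconomic model.

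## 1 Introduction

Failure rates depend on wear, and changes of economic regime depend on income. Such effects are modelled by state-dependent jump linear systems (SDJLSs), in which the continuous state influences the law of the next mode. Chitraganti, Aberkane, Aubrun, Valencia-Palomo and Dragan [1] proposed a receding horizon scheme for SDJLSs with two transition matrices and a polyhedral switching set. Its stability guarantee comes from linear matrix inequalities (LMIs), solved off-line, which require one Lyapunov function to decrease under both transition matrices. Similar conditions in continuous time appear in [2].

These LMIs ignore the polyhedron, and they use only quadratic functions and linear gains. It is natural to expect finer tests to remove this conservatism, as happens in neighbouring models. With one transition matrix, coupled LMIs are exact [3]. When an external signal selects the transition matrix, stability is NP-hard to decide [4], but Lutz and Stilwell [5] gave a hierarchy of LMIs that certifies every uniformly stable system.

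Several negative results are also known. For noise-free systems, stability is NP-hard with two linear pieces [6] and undecidable for general piecewise affine maps [7]. For switched linear systems, boundedness is undecidable in discrete time [8] and in continuous time [9]. These last two results concern a threshold, and the joint spectral radius can still be approximated to any accuracy. Reachability probabilities of certain stochastic hybrid systems cannot be approximated [10], whereas on compact state spaces noise can make long-run behaviour computable [11]. To our knowledge, no earlier work determines how well the growth rate of an SDJLS can be approximated.

In this article, we show that the LMIs of [1] already have the best possible worst-case factor. The lower bound faces three difficulties. First, the transition matrices are prescribed and may be arbitrarily close, so a computation cannot be written into the mode graph. Second, unbounded noise enters every coordinate. Third, to reach the exact factor, the computation must affect the transition probability at almost every step.

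For rational $\lambda\neq\mu$ with a common irreducible zero pattern, our contributions are:

- a proof that the LMIs are within an explicit factor $\kappa_1$ of the best causal controller, and within $\kappa_2\le\kappa_1$ of the best linear feedback when the origin is not interior to the polyhedron;
- a proof that no algorithm improves either factor, already for one fixed polyhedron with two or three inequalities and a state dimension $O(N^2)$, where $N$ is the number of modes.

In particular, mean square boundedness is undecidable for every such pair, and no effective hierarchy of sufficient conditions certifies all mean square bounded systems.

Section 2 fixes the model. Sections 3 and 4 state the upper and lower bounds, and section 5 constructs the hard systems. An example and conclusions follow in sections 6 and 7. The longer proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbols $\otimes$ and $\oplus$ denote the Kronecker product and the direct sum. A word $\omega$ has length $|\omega|$, and $\emptyset$ is the empty word. The letter $C$ denotes a finite constant that may change from line to line.

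## 2 Problem setup

The system is
$$
x_{t+1}=A_{\theta_t}x_t+B_{\theta_t}u_t+w_t,\qquad x_t\in\mathbb R^n,\quad \theta_t\in\{1,\dots,N\}. \tag{1}
$$
Let $\mathcal F_t$ be generated by the states and modes up to time $t$, and let $\mathcal C_1=\{x:Gx\le H\}$.

**Assumption 1.** The noise $w_t\sim\mathcal N(0,\mathbb I_n)$ is independent of $(\mathcal F_t,\theta_{t+1})$, and
$$
\Pr\{\theta_{t+1}=j\mid\mathcal F_t\}=\pi_{\theta_tj}(x_t),\qquad 
\pi_{ij}(x)=\begin{cases}\lambda_{ij},&x\in\mathcal C_1,\\ \mu_{ij},&x\notin\mathcal C_1.\end{cases}
$$

**Assumption 2.** The stochastic matrices $\lambda\ne\mu$ are rational and have the same zero entries. The graph whose edges $e=(i,j)$ are the positive entries is strongly connected.

Write $p_{\min}$ for the smallest positive entry of the two matrices.

### 2.1 Control policies

A causal policy makes $u_t$ a measurable function of the states and modes up to time $t$. Its *growth rate* is
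$$
\sup_{x_0,\theta_0}\ \limsup_{k\to\infty}\big(\mathbb E\|x_k\|^2\big)^{1/k}.
$$
Because of the noise, this is at least $1$. It equals $1$ if the system is *mean square bounded*, meaning $\sup_k\mathbb E\|x_k\|^2<\infty$ from every initial condition. We treat two cases.

- **Case 1.** The polyhedron is arbitrary, and $\gamma_1$ is the infimum of the growth rate over all causal policies. Put $p_e^-=\min(\lambda_e,\mu_e)$.
- **Case 2.** We require $0\notin\operatorname{int}\mathcal C_1$, and $\gamma_2$ is the infimum over the laws $u_t=K_{\theta_t}x_t$. Put $p_e^-=\min(\mu_e,\sqrt{\lambda_e\mu_e})$.

In Case $j$, let $p_e^+=\max(\lambda_e,\mu_e)$ and
$$
\kappa_j=\max_{c}\Big(\prod_{e\in c}\frac{p_e^+}{p_e^-}\Big)^{1/|c|}, \tag{2}
$$
where $c$ ranges over the simple cycles of the graph, including loops. With $\rho_e=\lambda_e/\mu_e$, the ratio in (2) is $\max(\rho_e,\rho_e^{-1})$ in Case 1 and $\max(\rho_e,\rho_e^{-1/2})$ in Case 2. Hence $1<\kappa_2\le\kappa_1$.

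We often fix a policy and a path $\theta$ in the graph. Then (1) makes the state a function of the noise alone. Let $\mathbb E_\theta$ denote expectation over independent standard Gaussian $w_t$ with the path fixed. Write $e_t=(\theta_t,\theta_{t+1})$ and $\pi_t=\pi_{e_t}(x_t)$. By Assumption 1, every nonnegative function $Z$ of the trajectory up to time $k$ satisfies
$$
\mathbb E[Z]=\sum_{\theta_1,\dots,\theta_k}\mathbb E_\theta\Big[Z\prod_{t<k}\pi_t\Big]. \tag{3}
$$

## 3 Pre-stabilization results

Let $\gamma_{\rm LMI}$ be the infimum of all $q\ge1$ for which there are $K_i$ and $P_i\succ0$ such that, with $\tilde A_i=A_i+B_iK_i$,
$$
\tilde A_i^T\Big(\sum_j\lambda_{ij}P_j\Big)\tilde A_i\prec qP_i,\qquad 
\tilde A_i^T\Big(\sum_j\mu_{ij}P_j\Big)\tilde A_i\prec qP_i,\qquad 1\le i\le N. \tag{4}
$$
For $q=1$ these are the conditions of [1, Proposition 1]. For fixed $q$, the change of variables in [1, Proposition 2] turns them into LMIs. Feasibility is decidable for rational data, so bisection computes $\gamma_{\rm LMI}$ to any accuracy.

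**Proposition 1.** *Under Assumptions 1 and 2, in Case $j\in\{1,2\}$,*
$$
\gamma_j\le\gamma_{\rm LMI}\le\kappa_j\gamma_j .
$$

*Proof.* See Appendix A. ∎

*Remark 1.* A nonlinear controller can steer the state so as to select the more favourable transition matrix. By Proposition 1, this gains at most a factor $\kappa_1$ over the linear design of [1].

## 4 Lower bounds

An instance of Post's correspondence problem (PCP) consists here of five pairs $(U_j,V_j)$ of words over $\{1,2\}$. A solution is a nonempty word $j_1\cdots j_l$ with $U_{j_1}\cdots U_{j_l}=V_{j_1}\cdots V_{j_l}$. Neary [12] proved that no algorithm decides whether such an instance has a solution.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Fix $\lambda,\mu$, a Case $j\in\{1,2\}$ and $\gamma\in(1,\kappa_j)$. There are a dimension $n=O(N^2)$, a rational polyhedron $\mathcal C_1\subset\mathbb R^n$, and an algorithm mapping PCP instances to rational matrices $(A_i,B_i)$, with the following properties.*

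*(a) If the instance has no solution, a static state feedback makes (1) mean square bounded.*

*(b) If it has a solution, then for every causal policy and every initial condition, $\mathbb E\|x_k\|^2\ge\gamma^k$ for all large $k$.*

*In Case 1, the input is scalar and $\mathcal C_1$ is given by two inequalities. In Case 2, all $B_i$ vanish, $\mathcal C_1$ is given by three inequalities, and $0\notin\operatorname{int}\mathcal C_1$.*

*Proof.* The construction is in section 5. Parts (a) and (b) are proved in Appendices B and C. ∎

Say that an algorithm *has factor $\kappa\geq1$* in Case $j$ if, for all rational $(A_i,B_i,G,H)$ allowed in that case, it returns a rational number in $[\gamma_j,\kappa\gamma_j]$.

**Proposition 3.** *Let Assumptions 1 and 2 hold, and fix $\lambda,\mu$ and a Case $j\in\{1,2\}$.*

*(i) Bisection on (4) achieves every factor $\kappa>\kappa_j$. No algorithm has a factor $\kappa<\kappa_j$.*

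*(ii) Let $1<\gamma<\kappa_j$. Suppose a procedure, which need not halt, accepts only systems with $\gamma_j<\gamma$. Then it fails to accept some system that has property (a) of Proposition 2.*

*Proof.* The first claim of (i) follows from Proposition 1. For the second, apply Proposition 2 with $\kappa<\gamma<\kappa_j$. The algorithm would return at most $\kappa$ on unsolvable instances and at least $\gamma$ on solvable ones, and so decide PCP.

If (ii) failed, the procedure would accept exactly the unsolvable instances of the reduction. Running it in parallel with a search for a solution would decide PCP. ∎

*Remark 2.* Part (ii) covers every effectively enumerable family of checkable certificates, including piecewise quadratic, sum-of-squares and path-dependent Lyapunov functions. For some uncontrolled, mean square bounded system, such a family cannot even certify a growth rate below a prescribed $\gamma<\kappa_2$.

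*Remark 3.* Two restrictions should be noted. First, part (a) gives boundedness from each initial condition. We do not claim the uniform estimate $\mathbb E\|x_k\|^2\le\beta_1q^k\|x_0\|^2+\beta_2$ of [1] for these systems. Second, for linear feedback with unrestricted polyhedra, our results only place the optimal factor in $[\kappa_2,\kappa_1]$.

## 5 Construction of the hard systems

The system has a scalar $z$ that expands while the mode follows a maximizing cycle in (2). Excursions from the cycle spell a candidate solution of PCP, and contracting registers, seeded with $z$, evaluate it. After a correct candidate, the registers select the probabilities $p^+$ for a time proportional to $\log|z|$. As $z$ grows, this time outweighs the fixed cost of spelling the solution. If there is no solution, the probabilities along the cycle average to $p^-$ or less, except at rare times.

### 5.1 Encoding the instance

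We use Paterson's matrix encoding [13], squared by a Kronecker product as in [14]. Let $\operatorname{val}$ be the base-3 value of a word over $\{1,2\}$, which is an injective function. Set $\Phi_0=\mathbb I_{11}$ and, for $1\le j\le5$,
$$
D_j=\begin{bmatrix}1&0&0\\ \operatorname{val}U_j&3^{|U_j|}&0\\ \operatorname{val}V_j&0&3^{|V_j|}\end{bmatrix},\qquad \Phi_j=1\oplus(D_j\otimes D_j)\oplus0 .
$$
On $\mathbb R^{11}$, let $f$ be the first coordinate, and let $y$ be the linear form with coefficients $\big(0,(0,1,-1)\otimes(0,1,-1),1\big)$. Their norms are $1$ and $\sqrt5$. Put
$$
J(z,\zeta)=\big(z,\ \zeta\,(1,0,0)\otimes(1,0,0),\ \zeta\big).
$$
For $\sigma=j_1\cdots j_l$ and $\Phi_\sigma=\Phi_{j_l}\cdots\Phi_{j_1}$,
$$
f(\Phi_\sigma J(z,\zeta))=z,\qquad y(\Phi_\sigma J(z,\zeta))=g(\sigma)\zeta. \tag{5}
$$
Here $g(\emptyset)=1$, and otherwise
$$
g(\sigma)=\big(\operatorname{val}(U_{j_1}\cdots U_{j_l})-\operatorname{val}(V_{j_1}\cdots V_{j_l})\big)^2 .
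$$
Thus $g(\sigma)=0$ for solutions, and $g(\sigma)\ge1$ for all other words.

### 5.2 Reading instructions from the modes

Let $c$ attain the maximum in (2). Some edge outside $c$ leaves a vertex $v$ of $c$, since otherwise the graph would equal $c$ and $\lambda=\mu$. Complete this edge to a simple cycle $d$. Write $c$ and $d$ as words of modes, each starting with $v$ and containing it once. Define the *markers*
$$
m_j=c\,d^{\,j}c\,v,\qquad 1\le j\le6 .
$$
Their lengths are at most $L=8N+1$. A concatenation of copies of $c$ and $d$ splits uniquely at the letters $v$. So $m_j$ occurs exactly where a run of $j$ copies of $d$ is enclosed by copies of $c$. In particular, no marker occurs as a proper contiguous subword of a marker.

A word $\omega$ has *instruction* $j$ if it begins with $m_j$, and instruction $0$ if it begins with no marker. Instruction $6$ is called a *reset*. The constants $a>1>a_0\geq\varepsilon>0$ used below are chosen in section 5.4.

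- Let $a_\omega=a$ if the first two letters of $\omega$ form an edge of $c$, and $a_\omega=a_0$ otherwise.
- In Case 1, let $s_\omega=1$ and $\zeta=u$.
- In Case 2, let $s_\omega=-1$ if $\omega$ begins with the edge of $c$ leaving $v$, and $s_\omega=1$ otherwise. Let $\zeta=z$.

For $\xi=(z,Y,Y')\in\mathbb R\times\mathbb R^{11}\times\mathbb R^{11}$, define the linear map
$$
F_\omega(\xi,u)=\begin{cases}
\big(s_\omega a_\omega z,\ \varepsilon\Phi_jY,\ s_\omega\varepsilon\Phi_jY'\big),&\text{instruction } j\le5,\\[2pt]
\big(s_\omega a_\omega z,\ J(z,z),\ s_\omega J(z,\zeta)\big),&\text{instruction } 6.
\end{cases} \tag{6}
$$

Call an edge $e$ of *type I* if $\lambda_e\ge\mu_e$, and of *type II* otherwise. For a mode $i$ on $c$, let $i\to i'\to i''$ follow $c$. With a large constant $M$, set
$$
\Psi_i\xi=\begin{cases}
\big(My(Y)-f(Y),\ -My(Y)-f(Y),\ -f(Y)\big),&(i',i'')\text{ of type I},\\[2pt]
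\big(f(Y')-y(Y'),\ 0,\ -z\big),&(i',i'')\text{ of type II}.
\end{cases} \tag{7}
$$
For the other modes, put $\Psi_i=0$.

### 5.3 Realization as an SDJLS

The map (6) depends on future modes. We therefore keep one copy of $\xi$ for each relevant future, and discard the wrong copies as the modes are revealed. The indexing is a time-reversed form of Aho–Corasick pattern matching [15].

Let $\mathcal T$ consist of all suffixes, including $\emptyset$, of the markers and of the two-letter words that are edges of $c$. Let $\mathcal T_l$ be the set of its words of length at most $l$. Write $[\omega]_l$ for the longest prefix of $\omega$ in $\mathcal T_l$. Then $F_\omega$ depends only on $[\omega]_L$, and $[\omega]_L=m_6$ whenever $\omega$ has instruction 6.

If $i\tau\in\mathcal T_{l+1}$ is a prefix of $i\omega$, then $\tau\in\mathcal T_l$ is a prefix of $[\omega]_l$. Since also $\mathcal T_{L+1}=\mathcal T_L$, we get
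$$
[i\omega]_{l+1}=[\,i[\omega]_l\,]_{l+1},\qquad [i\omega]_L=[\,i[\omega]_L\,]_L . \tag{8}
$$

The state consists of blocks $x^{l,\tau}\in\mathbb R^{23}$, for $0\le l\le L$ and $\tau\in\mathcal T_l$, and a test block $\chi\in\mathbb R^3$. Since $|\mathcal T|=O(N)$, we have $n=O(N^2)$. The vector $A_ix+B_iu$ is given by the simultaneous assignments
$$
x^{L,\tau}\leftarrow F_{i\tau}\big(x^{L,[i\tau]_L},u\big),\qquad 
x^{l,\tau}\leftarrow x^{l+1,[i\tau]_{l+1}}\ \ (l<L),\qquad 
\chi\leftarrow\Psi_ix^{0,\emptyset}. \tag{9}
$$
The polyhedron is
$$
\mathcal C_1=\{\chi(1)\le h,\ \chi(2)\le h\}\ \text{ in Case 1},\qquad 
\mathcal C_1=\{\chi(1)\le h,\ \chi(2)\le h,\ \chi(3)\le0\}\ \text{ in Case 2}.
$$
The feedback for Proposition 2(a) in Case 1 is the positive part of the $z$-coordinate of $x^{L,m_6}$.

### 5.4 Choice of the constants

Let $\bar p^\pm$ be the geometric means of $p^\pm_e$ over $c$, so that $\bar p^+/\bar p^-=\kappa_j$. Choose a rational $a>1$ with
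$$
q_0:=a^2\bar p^-<1,\qquad a^2\bar p^+>\gamma. \tag{10}
$$
Set $D=(a^2/q_0)^{2|c|}$ and $\Lambda=Da^2/q_0$. Choose $\eta\in(0,1)$ with $q_1:=q_0(1+\eta)^2<1$, and then a rational $a_0>0$ with
$$
Na_0^2\Lambda^{L+2}\le\eta. \tag{11}
$$
This implies $a_0\le1/\Lambda<1$. Put $C_0=10a_0^{-L-2}$. Choose rationals $h\ge2C_0$ and then $M>1$ so large that
$$
\mathbb E\exp\Big(\frac{4C_0\log\Lambda}{h(1-a_0)}\|w_0\|\Big)\le1+\eta,\qquad \frac{\Lambda^2h}{M-1}\le\eta. \tag{12}
$$
None of these constants depends on the PCP instance. The algorithm only has to compute a rational $\varepsilon>0$ with $\varepsilon\|\Phi_j\|\le a_0$ for $0\le j\le5$, and output (9).

### 5.5 The dynamics along a path

Fix an infinite path and any policy. Put $\omega_t=\theta_t\theta_{t+1}\cdots$, $s_t=s_{\omega_t}$, and
$$
\xi_t=(z_t,Y_t,Y'_t)=x_t^{L,[\omega_t]_L}.
$$
By (8) and (9),
$$
\xi_{t+1}=F_{\omega_t}(\xi_t,u_t)+(\text{one block of }w_t). \tag{13}
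$$

Let $\bar Y_t,\bar Y'_t$ follow the recursions for $Y_t,Y_t'$, driven by the actual $z_t$ and $u_t$, but with zero initial values and no added noise. They vanish until the first reset. Afterwards, let $r<t$ be the time of the last reset. Let $\sigma$ list the nonzero instructions at times strictly between $r$ and $t$, and let $s=s_r\cdots s_{t-1}$. Then
$$
\bar Y_t=\varepsilon^{t-1-r}\Phi_\sigma J(z_r,z_r),\qquad \bar Y'_t=s\,\varepsilon^{t-1-r}\Phi_\sigma J(z_r,\zeta_r). \tag{14}
$$
Finally, define
$$
\Delta_t=a_0^t\|x_0\|+\sum_{j<t}a_0^{t-1-j}\|w_j\| .
$$

**Lemma 1.** *For $t\ge L+1$, put $t'=t-L-1$ and $(\hat z,\hat Y,\hat Y')=x_{t-1}^{0,\emptyset}$. Then $\chi_t$ equals $\Psi_{\theta_{t-1}}(\hat z,\hat Y,\hat Y')$ plus one block of $w_{t-1}$. Each of the quantities*
$$
|\hat z-z_{t'}|+\|w_{t-1}\|,\quad \|\hat Y-\bar Y_{t'}\|+\|w_{t-1}\|,\quad \|\hat Y'-\bar Y'_{t'}\|+\|w_{t-1}\|,\quad \|w_{t'}\|,\quad\Delta_{t'}
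$$
*is at most $a_0^{-L-1}\Delta_t$.*

*Proof.* The first statement follows from (9). By (8), for $l<L$ the block $x_{j+1}^{l,[\omega_{j+1}]_l}$ equals $x_j^{l+1,[\omega_j]_{l+1}}$ plus a block of $w_j$. Descending through $L$ layers gives
$$
\|x_{t-1}^{0,\emptyset}-\xi_{t'}\|\le\sum_{j=t'}^{t-2}\|w_j\|.
$$
In each step, the errors $Y-\bar Y$ and $Y'-\bar Y'$ are erased or contracted by a factor at most $a_0$, and then receive noise. So their norms at time $t'$ are at most $\Delta_{t'}$. It remains to note that $\Delta_{t'}+\sum_{j=t'}^{t-1}\|w_j\|\le a_0^{-L-1}\Delta_t$. ∎

## 6 Illustrative Example

The macroeconomic model of [1] has three modes (normal, boom and slump), with
$$
\lambda=\begin{bmatrix}0.6&0.3&0.1\\0.25&0.55&0.2\\0.35&0.15&0.5\end{bmatrix},\qquad 
\mu=\begin{bmatrix}0.67&0.17&0.16\\0.30&0.47&0.23\\0.26&0.10&0.64\end{bmatrix}.
$$
The cycle means in (2) are as follows.

| Cycle | 1 | 2 | 3 | 12 | 13 | 23 | 123 | 132 |
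|---|---|---|---|---|---|---|---|---|
| Case 1 | 1.117 | 1.170 | 1.280 | 1.455 | **1.468** | 1.313 | 1.398 | 1.423 |
| Case 2 | 1.057 | 1.170 | 1.131 | **1.390** | 1.305 | 1.268 | 1.366 | 1.276 |

Thus $\kappa_1=\sqrt{28/13}$. For every plant with these transition matrices, the LMIs overestimate the best achievable growth rate by less than $47\%$. No algorithm can guarantee $46\%$ over all such plants. This is a worst-case statement over plants and polyhedra, and does not concern the particular two-dimensional plant of [1].

Two modes suffice for any rational value $\kappa>1$. If both rows of $\lambda$ are $(\kappa,1)/(1+\kappa)$ and both rows of $\mu$ are $(1,\kappa)/(1+\kappa)$, then $\kappa_1=\kappa_2=\kappa$.

## 7 Conclusions

For every pair of distinct rational transition matrices with a common irreducible zero pattern, we found the exact threshold for approximating the optimal mean square growth rate. It is a maximum cycle mean, and the pre-stabilization LMIs of [1] attain it. A second cycle mean is the threshold for linear feedback when the origin is not interior to the polyhedron. A better guarantee therefore requires further restrictions on the plant or the polyhedron. We have not determined the thresholds in small state dimension.

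## Appendix A: Proof of Proposition 1

Suppose (4) holds, and use $u_t=K_{\theta_t}x_t$. Then $V_t=x_t^TP_{\theta_t}x_t$ satisfies $\mathbb EV_{t+1}\le q\,\mathbb EV_t+\max_i\operatorname{tr}P_i$. As $q\ge1$, the growth rate is at most $q$. Hence $\gamma_j\le\gamma_{\rm LMI}$.

For the other inequality, take $q>\gamma_j$ and a policy of the relevant class with growth rate below $q$. Start from $x_0=0$ and any mode $i$. Put $v_t=B_{\theta_t}u_t$ and $Z_t=\|x_t\|^2+\|v_t\|^2$. Since $v_t=x_{t+1}-A_{\theta_t}x_t-w_t$, we have $\sum_kq^{-k}\mathbb EZ_k<\infty$.

**Step 1: removing the state dependence.** We claim that
$$
\mathbb EZ_k\ge p_{\min}\sum_{\theta_1,\dots,\theta_k}\Big(\prod_{t<k}p^-_{e_t}\Big)\mathbb E_\theta Z_k. \tag{15}
$$
In Case 1 this follows from (3) and $\pi_t\ge p^-_{e_t}$.

In Case 2, fix the path. Replacing the noise by its negative preserves its law and $Z_k$, and changes every $x_t$ to $-x_t$. Averaging the two expressions and applying the arithmetic–geometric mean inequality gives
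$$
\mathbb E_\theta\Big[Z_k\prod_{t<k}\pi_t\Big]\ge\mathbb E_\theta\Big[Z_k\prod_{t<k}\sqrt{\pi_{e_t}(x_t)\,\pi_{e_t}(-x_t)}\Big].
$$
The set $\mathcal C_1\cap(-\mathcal C_1)$ is convex and symmetric, and $0$ is not an interior point. So it has empty interior and measure zero. For $t\ge1$ the state $x_t$ has a density, and the square root is therefore almost surely $\mu_{e_t}$ or $\sqrt{\lambda_{e_t}\mu_{e_t}}$. The factor at $t=0$ is at least $p_{\min}$. This proves (15).

**Step 2: a Riccati recursion.** We use the standard linear quadratic recursion [3] with weights $p^-$, taken to be zero off the graph. Let $P_i^0=0$, $\Sigma_i^t=\sum_jp^-_{ij}P_j^t$, and
$$
x^TP_i^{t+1}x=\min_{v\in\operatorname{im}B_i}\Big\{\|x\|^2+\|v\|^2+q^{-1}(A_ix+v)^T\Sigma_i^t(A_ix+v)\Big\}.
$$
By backward induction, the minimum over causal policies, from $(x,i)$, of
$$
\sum_{k\le t}q^{-k}\sum_{\theta_1,\dots,\theta_k}\Big(\prod_{l<k}p^-_{e_l}\Big)\mathbb E_\theta Z_k
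$$
is $x^TP_i^{t+1}x+\beta_i^{t+1}$. Here $\beta_i^0=0$ and $\beta_i^{t+1}=q^{-1}\big(\operatorname{tr}\Sigma_i^t+\sum_jp^-_{ij}\beta_j^t\big)$.

By (15), $\beta_i^{t}$ is bounded in $t$ for every $i$. Hence so are $\Sigma_i^t$ and $P_i^{t+1}\preceq\mathbb I_n+q^{-1}A_i^T\Sigma_i^tA_i$. The matrices $P_i^t$ increase with $t$, so they converge to a fixed point $P_i\succeq\mathbb I_n$. At the fixed point the minimizer is linear, say $v=B_iK_ix$, and
$$
\tilde A_i^T\Big(\sum_jp^-_{ij}P_j\Big)\tilde A_i\preceq q(P_i-\mathbb I_n)\prec qP_i. \tag{16}
$$

**Step 3: scaling.** We apply the usual max-algebra scaling [16]. Let $\kappa$ be the constant (2). Let $\varphi_i\ge1$ be the supremum of $\prod_ep_e^+/(\kappa p_e^-)$ over finite paths from $i$, including the empty path. It is finite because every cycle contributes at most $1$. By definition, $p^+_{ij}\varphi_j\le\kappa\varphi_ip^-_{ij}$. With (16), this gives
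$$
\tilde A_i^T\Big(\sum_jp^+_{ij}\varphi_jP_j\Big)\tilde A_i\prec\kappa q\,\varphi_iP_i .
$$
So the matrices $\varphi_iP_i$ satisfy (4) at rate $\kappa q$. Letting $q$ decrease to $\gamma_j$ finishes the proof. ∎

## Appendix B: Proof of Proposition 2(a)

Assume $g(\sigma)\ge1$ for all $\sigma$. In Case 1 use the feedback of section 5.3, so that $\zeta_r=\max(z_r,0)$ at every reset. In both cases the closed loop $(x_t,\theta_t)$ is a time-homogeneous Markov chain. We use the notation of Lemma 1, and put $R_t=C_0\Delta_t$.

- Time $t$ is *damped* if $e_t\notin c$ or $|z_t|\le h$. Let $\alpha_t=a_0$ at damped times and $\alpha_t=a$ otherwise.
- Time $t\ge L+1$ is *noisy* if $R_t>h$ or $|y(\hat Y)|\le2h/(M-1)$.
- Time $t\ge L+1$ is *good* if it is not noisy and no time in $[t',t]$ is damped.

We first show that the products $\Pi_{j,k}=\alpha_j\cdots\alpha_{k-1}$ decay in mean square, and then that they control the state.

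**Step 1: inequalities for the registers.** By (5) and (14), $f(\bar Y_t)\le|y(\bar Y_t)|$. In Case 1 we also have $f(\bar Y'_t)\le y(\bar Y'_t)$, because $z_r\le g(\sigma)\max(z_r,0)$. In Case 2 the same inequality holds if there has been no reset, or if $sz_r\ge0$.

Suppose instead, in Case 2, that $sz_r<0$ and $z_t>0$. The noise has then reversed the sign of $z$. Unrolling (13) and dividing by the product of the gains, each at least $a_0$, gives
$$
|z_r|\le\sum_{j=r}^{t-1}a_0^{-(j+1-r)}\|w_j\|.
$$
Hence $\|\bar Y'_t\|\le\sqrt3\,a_0^{t-1-r}|z_r|\le\sqrt3\,\Delta_t/a_0$, and so $f(\bar Y_t')-y(\bar Y_t')\le6\Delta_t/a_0$.

Apply these facts at time $t'$. With Lemma 1 and $\|f\|+\|y\|<4$, we obtain
$$
f(\hat Y)+\|w_{t-1}\|\le|y(\hat Y)|+R_t, \tag{17}
$$
$$
f(\hat Y')-y(\hat Y')+\|w_{t-1}\|\le R_t\qquad(\text{in Case 2, provided }z_{t'}>0). \tag{18}
$$

**Step 2: transition probabilities at good times.** Let $t$ be good. Both $e_{t-1}$ and $e_t$ lie on $c$, so $\Psi_{\theta_{t-1}}$ is the test in (7) for the type of $e_t$.

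Suppose $e_t$ has type I. If $x_t\in\mathcal C_1$, then by (17)
$$
M|y(\hat Y)|\le h+f(\hat Y)+\|w_{t-1}\|\le2h+|y(\hat Y)|,
$$
and $t$ would be noisy. Therefore $\pi_t=\mu_{e_t}=p^-_{e_t}$.

Suppose $e_t$ has type II. In Case 1, (18) and $\|w_{t-1}\|\le h$ give $x_t\in\mathcal C_1$, so $\pi_t=\lambda_{e_t}=p^-_{e_t}$. In Case 2 we again have $x_t\in\mathcal C_1$ if $z_{t'}>0$. Indeed, then $z_{t'}>h$, and $\chi_t(3)\le-z_{t'}+R_t<0$.

Still in Case 2, suppose $t,\dots,t+|c|$ are all good. For $t'\le j<t'+|c|$ we have $e_j\in c$, $|z_j|>h$, and $\|w_j\|\le h$ by Lemma 1 at time $j+L+1$. So $z_{j+1}$ has the sign of $s_jz_j$. Exactly one of these $s_j$ is negative, and hence $z_{t'}$ and $z_{t'+|c|}$ have opposite signs. If $e_t$ has type II, it follows that
$$
\pi_t\,\pi_{t+|c|}\le\lambda_{e_t}\mu_{e_t}=(p^-_{e_t})^2.
$$

In both cases, the product of $\alpha_t^2\pi_t$ over $2|c|$ consecutive good times is thus at most $q_0^{2|c|}$. Every interval $I$ of good times therefore satisfies
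$$
\prod_{t\in I}\alpha_t^2\pi_t\le Dq_0^{|I|}. \tag{19}
$$

**Step 3: noisy times are rare.** Fix a path and a horizon $k$, and let $b$ count the noisy times before $k$. Then $b\le b_0+b_1+b_2$, where the three terms count the times $t<k$ at which, respectively,
$$
a_0^t\|x_0\|>1,\qquad C_0\sum_{j<t}a_0^{t-1-j}\|w_j\|>\frac h2,\qquad t\geq L+1\ \text{ and }\ |y(\hat Y)|\le\frac{2h}{M-1}.
$$
Since $a_0\le1/\Lambda$, we have $\Lambda^{b_0}\le\Lambda(1+\|x_0\|)$. Summing geometric series gives
$$
b_1\le\frac{2C_0}{h(1-a_0)}\sum_{j<k}\|w_j\|,
$$
so $\mathbb E_\theta\Lambda^{2b_1}\le(1+\eta)^k$ by (12).

The variable $y(\hat Y)$ belonging to time $t$ is a function of $w_0,\dots,w_{t-2}$. Given $w_0,\dots,w_{t-3}$, it is Gaussian with variance $5$. The third event thus has conditional probability at most $h/(M-1)$. Successive conditioning and (12) give $\mathbb E_\theta\Lambda^{2b_2}\le(1+\eta)^k$. By the Cauchy–Schwarz inequality,
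$$
\mathbb E_\theta\Lambda^b\le\Lambda(1+\|x_0\|)(1+\eta)^k. \tag{20}
$$

**Step 4: summing over paths.** Let $\mathcal D\subset\{0,\dots,k-1\}$ be the set of damped times. The number $\ell$ of times before $k$ that are not good satisfies $\ell\le L+1+(L+2)|\mathcal D|+b$. The good times form at most $\ell+1$ intervals. By (19),
$$
\prod_{t<k}\alpha_t^2\pi_t\le D^{\ell+1}q_0^{k-\ell}a^{2\ell}a_0^{2|\mathcal D|}
\le D\Lambda^{L+1}q_0^k\big(a_0^2\Lambda^{L+2}\big)^{|\mathcal D|}\Lambda^b .
$$
The variable $\Pi_{0,k}$ is determined by the trajectory up to time $k+L$. Apply (3) at that horizon, and bound the last $L$ transition probabilities by $1$.

At an undamped time, the next mode is determined by the current one. So a given set $\mathcal D$ is compatible with at most $N^{|\mathcal D|+L}$ paths. Summing over $\mathcal D$, and using (20) and (11), we obtain
$$
\mathbb E\,\Pi_{0,k}^2\le C(1+\|x_0\|)\,q_0^k(1+\eta)^k\big(1+Na_0^2\Lambda^{L+2}\big)^k\le C(1+\|x_0\|)\,q_1^k .
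$$
The constant does not depend on the initial condition. By the Markov property,
$$
\mathbb E[\Pi_{j,k}^2\mid\mathcal F_j]\le C(1+\|x_j\|)\,q_1^{k-j}. \tag{21}
$$

**Step 5: bounding the state.** Define the norm
$$
\|\xi\|_*=\max\Big(|z|,\ \frac{a_0}{\sqrt3}\|Y\|,\ \frac{a_0}{\sqrt3}\|Y'\|\Big).
$$
Since $|\zeta|\le|z|$ at resets, (6) and (13) give $\|\xi_{t+1}\|_*\le\alpha_t\|\xi_t\|_*+ah+\|w_t\|$. Therefore
$$
\|\xi_k\|_*\le\Pi_{0,k}\|x_0\|+\sum_{j=1}^k\Pi_{j,k}\,(ah+\|w_{j-1}\|).
$$
Let $X_k=\max_{t\le k}\|x_t\|_{L^2}$, which is finite because the closed-loop maps have linear growth. The noise $w_{j-1}$ is $\mathcal F_j$-measurable. By (21) and the Cauchy–Schwarz inequality, the $j$-th summand has squared $L^2$ norm at most $C(1+X_k)q_1^{k-j}$. Minkowski's inequality now gives
$$
\|\xi_k\|_{L^2}\le C(1+X_k)^{1/2}, \tag{22}
$$
where from here on $C$ may depend on $x_0$, but not on $k$.

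In the closed loop, each block in (9) is computed from a single source block by a map of linear growth. This includes the input term, because a reset has source $x^{L,m_6}$, the block that the feedback reads. Trace any block at time $k\ge2L+1$ backwards. Within $L+1$ steps its source is in layer $L$. By (8), after $L$ further steps its source at time $t$ is $\xi_t$, and this remains so at earlier times. Hence
$$
\|x_k\|\le C\Big(\|\xi_{k-2L-1}\|+\sum_{j=k-2L-1}^{k-1}\|w_j\|\Big).
$$
Together with (22), this yields $X_k\le C(1+X_k)^{1/2}$ for all $k$. So $\sup_kX_k<\infty$. ∎

## Appendix C: Proof of Proposition 2(b)

Let $\sigma=j_1\cdots j_l$ be a solution, and fix any causal policy and initial condition. For a large integer $T$ with $l+1+T$ even, put
$$
W=c\,d^{\,6}\,c\,d^{\,j_1}\,c\,d^{\,j_2}\cdots c\,d^{\,j_l}\,c^{\,T}.
$$
Consider a path that reaches $v$ at a time $k_0\ge1$ and then repeats $W$ forever. We bound its contribution to (3) from below.

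Each period begins with a reset, continues with the instructions $j_1,\dots,j_l$, and has no other nonzero instruction. Call its final part $c^T$ the *tail*. The product of the signs $s_t$ over a period is $1$. Indeed, in Case 2 each of the $l+1+T$ copies of $c$ contributes one minus sign, and $d$ contributes none.

**Step 1: the weight of a period.** Suppose that $\pi_t=p^+_{e_t}$ at all times of a tail except its first $L+1$. The number of remaining times in the period does not depend on $T$, and each has $a_{\omega_t}^2\pi_t\ge a_0^2p_{\min}$. So, over that period,
$$
\prod_t a_{\omega_t}^2\pi_t\ge c_*(a^2\bar p^+)^{T|c|}, \tag{23}
$$
with $c_*>0$ independent of $T$. By (10), we can fix $T$ and $Q$ so large that
$$
\Pr\{\|w_0\|\le Q\}\,\Big(c_*(a^2\bar p^+)^{T|c|}\Big)^{1/|W|}>\gamma, \tag{24}
$$
and so that the product of the gains $a_{\omega_t}$ over a period exceeds $1$. Then $\Gamma_t=\prod_{j=k_0}^{t-1}a_{\omega_j}$ grows exponentially.

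**Step 2: an event on which $z$ grows.** Put $z_*=1+Q\sum_{t>k_0}\Gamma_t^{-1}<\infty$. Along the path, $z_t$ does not depend on the input, and $z_{k_0}$ is a nondegenerate Gaussian variable. Choose a bounded set of values of $(w_0,\dots,w_{k_0-1})$, of probability $p_0>0$, on which $z_{k_0}\ge z_*$.

Let $\Omega_k$ be the event that the initial noise lies in this set and that $\|w_t\|\le Q$ for $k_0\le t<k$. With the path fixed, its probability is $p_0\Pr\{\|w_0\|\le Q\}^{k-k_0}$. On $\Omega_k$, (13) gives
$$
s_{k_0}\cdots s_{t-1}\,z_t\ge\Gamma_t,\qquad k_0\le t\le k. \tag{25}
$$
Also $\Delta_t\le C$ for $t\le k$, with $C$ independent of $k$.

**Step 3: the tails have probabilities $p^+$.** Work on $\Omega_k$. Let $t<k$ be such that $[t',t]$ lies in the tail of the period that starts at time $r$. Since $g(\sigma)=0$, equations (5), (14) and (25) give, whatever the input $u_r$,
$$
y(\bar Y_{t'})=y(\bar Y'_{t'})=0,\qquad f(\bar Y_{t'})\ge\varepsilon^{|W|}\Gamma_r,\qquad f(\bar Y'_{t'})=\operatorname{sign}(z_{t'})\,f(\bar Y_{t'}).
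$$
Lemma 1 and (7) leave three possibilities.

- If $e_t$ has type I, all three coordinates of $\chi_t$ are at most $C-\varepsilon^{|W|}\Gamma_r$.
- If $e_t$ has type II and $z_{t'}>0$, then $\chi_t(1)\ge\varepsilon^{|W|}\Gamma_r-C$.
- If $e_t$ has type II and $z_{t'}<0$, which happens only in Case 2, then $\chi_t(3)\ge\Gamma_{t'}-C$.

After a number of periods that does not depend on $k$, we therefore have $x_t\in\mathcal C_1$ for type I and $x_t\notin\mathcal C_1$ for type II. In either situation $\pi_t=p^+_{e_t}$. So (23) holds for every later period completed by time $k$.

**Step 4: conclusion.** Since $z_k$ is a coordinate of $x_k$, (3) and (25) give
$$
\mathbb E\|x_k\|^2\ge\mathbb E_\theta\Big[\mathbf 1_{\Omega_k}\,\Gamma_k^2\prod_{t<k}\pi_t\Big].
$$
The initial segment and the last incomplete period contribute a factor bounded away from zero. By (23), $\liminf_k(\mathbb E\|x_k\|^2)^{1/k}$ is at least the left side of (24), which exceeds $\gamma$. ∎
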